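# Reading the Margins: The Cost of Training Simulators through Hard Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator with threshold switches has a loss that jumps as its parameters move. Automatic differentiation misses the jumps, while black-box search pays for each of the $d$ parameters. Methods such as EventFlip estimate the jumps from switches near their thresholds. We ask whether this information suffices to train the deployed simulator at a cost independent of $d$, and prove that it does. Our algorithm, MarginSpan, finds a Goldstein stationary point of the unsmoothed expected loss in a number of runs independent of both the dimension and the number of switches. Switches may be nested, dependent and exactly tied. The only distributional assumption bounds the expected number of switches near threshold. We also determine the price of switches. At fixed accuracy, if the computations between switches have curvature $H$, the optimal number of runs is of order $\min\{H,\sqrt d\}$, up to the square root of a logarithm. The lower bound allows arbitrary flips, derivatives of every order and unlimited data reuse. Without gradients of the switch margins, or without the distributional assumption, $\Omega(d)$ runs are necessary.

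## 1 Introduction

Learned components now sit inside solvers for power grids, combustion and excitable tissue. These solvers test thresholds. Each test compares a *margin* with zero, and its outcome affects every later margin. The loss of a trajectory is therefore discontinuous in the parameters, even when its average over the data is smooth.

Large models are trainable because the number of gradient evaluations need not grow with the number of parameters. Switches put this in doubt: differentiating through the solver gives a biased direction, and derivative-free search is slow in high dimension. Gao et al. (2026) proposed a third approach, EventFlip. It flips a near-threshold switch, reruns the solver, and multiplies the loss difference by the gradient of the margin. They leave convergence of its noise-free variant open. Behind their question lies a more basic one: *can any method train a simulator with hard switches, on its true loss, at a dimension-free cost?*

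Smoothing the switches and shrinking the width does not settle this. A smoothed loss can retain spurious local minima at every small width, and single flips can point uphill when switches are tied (Section 4.3).

We use derivatives only to decide where to search. MarginSpan collects sampled margin gradients and path gradients in a subspace, and takes finite differences of the hard loss inside it. If the jumps matter in some direction outside the subspace, the next sampled margin gradient tends to have a component in that direction. By Bessel's inequality, this cannot happen often. The contributions are as follows.

- **Dimension-free training.** To our knowledge, Theorem 3 is the first dimension-free guarantee for the unsmoothed expected loss of a general branching simulator. It needs neither transversal crossings nor smooth densities.
- **The optimal cost.** Theorems 4 and 5 complete the dependence on curvature and dimension, up to a logarithm. Kinks alone cost no factor of $d$, and neither do switches alone. Together they cost $\sqrt d$.
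- **What is essential.** Margin gradients and the bound on near-threshold switches are both needed (Proposition 6). Flip branches are not.

| Setting | Runs at fixed accuracy |
|---|---|
| No switches, any curvature (Cutkosky et al., 2023) | $O(1)$ |
| Switches, curvature at most $H$ | $\widetilde\Theta(\min\{H,\sqrt d\})$ |
| Switches, no curvature bound | $\widetilde\Theta(\sqrt d)$ |
| Margin gradients withheld | $\Omega(d)$ |
| No bound on near-threshold switches | $\Omega(d)$ |

## 2 Related Work

**Gradients through discontinuities.** Smoothed perturbation analysis (Gong and Ho, 1987), stochastic automatic differentiation (Arya et al., 2022) and boundary sampling (Lee et al., 2018) supply the term that ordinary differentiation omits. DiscoGrad (Kreikemeyer and Andelfinger, 2023) and EventFlip use derivatives of branch conditions. Suh et al. (2022) compare first- and zeroth-order estimators. Scheffler et al. (2026) remove the first-order bias, and leave open how to estimate the boundary terms efficiently without enumerating the discontinuities. These works analyze estimators, whereas we bound the cost of training. Our model, and the idea of sampling an event by its distance from threshold, come from Gao et al.

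**Convergence guarantees.** Andrieu et al. (2011) analyze stochastic approximation with a mollified indicator under regularity assumptions on its density. The closest result for programs is by Wagner et al. (2024). They prove asymptotic convergence to stationary points of the unsmoothed objective for reparameterized models with Schwartz densities. Le (2026) treats a fixed smoothing of a discontinuous loss, at a cost per step proportional to the search dimension. For Lipschitz sample losses, Goldstein stationary points can be found at dimension-free cost (Zhang et al., 2020). The optimal rate is $\delta^{-1}\epsilon^{-3}$ (Cutkosky et al., 2023; see also Kornowski, 2026), and function values suffice with an extra factor $d$ (Kornowski and Shamir, 2024). Those theorems exclude jumps. Our outer loop adapts the online-to-nonconvex conversion of Cutkosky et al.

**Other ingredients.** Guided evolution strategies (Maheswaranathan et al., 2019) and ASEBO (Choromanski et al., 2019) concentrate random search on a subspace built from surrogate or past gradients. We show that margin gradients generate a sufficient subspace, with no low-rank assumption. Assumption (A3) below resembles dispersion (Balcan et al., 2018). Proposition 1 uses the telescoping argument of the performance difference lemma (Kakade and Langford, 2002), as does Proposition A.2 of Gao et al. The lower bounds use the classical hidden-direction method, with the soft projection of Carmon et al. (2020).

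## 3 Method

### 3.1 Problem Formulation

A training window has a context $x\sim\nu$ and $N\ge1$ switch evaluations, called *events*. For $\theta\in\mathbb R^d$ and a history $\beta\in\{0,1\}^N$, event $e$ has margin $m_e(\theta,\beta_{<e};x)$, and the window has loss $L(\theta,\beta;x)$. The hard history, hard loss and objective are

$$
\beta^h_e=\mathbf 1[m_e(\theta,\beta^h_{<e};x)\ge0],\qquad J(\theta;x)=L(\theta,\beta^h;x),\qquad F(\theta)=\mathbb E_xJ(\theta;x).
$$

We write $m_e^h$ for the margins along the hard history. The *path gradient* $\nabla L$ and the *margin gradients* $\nabla m_e$ are taken with the history fixed, and each costs one backward pass. The *flip loss difference* $\Delta_e(\theta,\beta_{<e};x)$ compares two runs. Both follow $\beta_{<e}$, they force event $e$ to $1$ and $0$ respectively, and both use the hard rule afterwards.

All functions are jointly measurable, $F$ is finite, and $F(0)-\inf F\le\Gamma$ for some $\Gamma>0$. We assume the following for all parameters, histories and contexts.

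- **(A1)** In $\theta$, the loss $L$ is $G$-Lipschitz and each $m_e$ is $1$-Lipschitz.
- **(A2)** $|\Delta_e|\le D$ and $|L(\theta,\beta;x)-L(\theta,\beta';x)|\le B$, where $0<D\le B$.
- **(A3)** $\mathbb E_x\,\#\{e:|m_e^h(\theta;x)|\le s\}\le\rho s$ for every $s>0$.

One may always take $D=B$. Assumption (A3) holds, for example, if the realized margins have uniformly bounded densities, whatever their joint law. By rescaling the loss, **we normalize so that $G+D\rho\le1$**. Where stated, we also assume a curvature bound.

- **(A4)** The gradients $\nabla L$ and $\nabla m_e$ are $H$-Lipschitz in $\theta$.

The objective is Lipschitz by Proposition 1, but it need not be differentiable. We use the standard Goldstein measure of stationarity,

$$
\chi_\delta(\theta)=\operatorname{dist}\Bigl(0,\ \operatorname{conv}\bigcup_{\|y-\theta\|\le\delta}\partial F(y)\Bigr),
$$

where $\partial F$ is the Clarke subdifferential. If $\nabla F$ is $H_F$-Lipschitz, then $\|\nabla F(\theta)\|\le\chi_\delta(\theta)+H_F\delta$.

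### 3.2 Theoretical Foundation

Moving the parameters can start a cascade through switches that the original run never approached. Even so, the margins of the original run bound the change in loss.

**Proposition 1 (Accounting for cascades).** *Assume (A1)–(A3). Fix $x,\theta,\theta'$ and let $\beta$ be the hard history at $\theta$. Let $C$ count the events with*

$$
|m_e(\theta,\beta_{<e};x)|\le|m_e(\theta',\beta_{<e};x)-m_e(\theta,\beta_{<e};x)|.
$$

*Then $|J(\theta';x)-L(\theta',\beta;x)|\le\min\{B,DC\}$. Consequently, $F$ is $1$-Lipschitz.*

Given a batch of hard runs, choose one event from the whole batch with probability proportional to

$$
k_\sigma(m_e^h)=\frac{\sigma^2}{\sigma^2+(m_e^h)^2}.\tag{1}
$$

The law of this one event's margin gradient controls the jumps in every direction.

**Proposition 2 (One sampled margin controls the jumps).** *Assume (A1)–(A4). Let $\gamma,s>0$ satisfy $Hs\le\gamma$. Put $\sigma=\gamma s$ and let $M\ge B/\sigma$. Run the simulator on $M$ i.i.d. pairs $(y_i,x_i)$, where $x_i\sim\nu$ is independent of the parameter $y_i$. Let $h$ be the path gradient of the first run, and let $u$ be the margin gradient of an event chosen by (1). For every fixed $w$ with $\|w\|\le1$,*

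$$
\frac1s\,\mathbb E\bigl|J(y_1+sw;x_1)-J(y_1;x_1)\bigr|\le\mathbb E|h\cdot w|+\frac6\gamma\,\mathbb E(u\cdot w)^2+5\gamma.\tag{2}
$$

### 3.3 MarginSpan

Given $\delta>0$ and $\epsilon\in(0,1]$, set

$$
\gamma=\frac1{\lceil64/\epsilon\rceil},\qquad n=\gamma^{-2},\qquad R=\frac\delta2,\qquad K=\Bigl\lceil\frac{4\Gamma}{\delta\epsilon}\Bigr\rceil,
$$

$$
\ell=\min\{\delta,B,1/H\},\qquad a=\gamma^2\ell,\qquad\sigma=\gamma^4\ell,\qquad M=\lceil B/\sigma\rceil.
$$

Let $\Pi$ be the projection onto the unit ball, and let $P_t$ be the orthogonal projection onto the subspace $U_t$ below.

**Algorithm 1: one epoch of MarginSpan from $\theta$.** Set $U_1=\{0\}$ and $p_1=0$. For $t=1,\dots,n$:

1. For $i=1,\dots,M$, independently draw $x_i\sim\nu$, $\tau_i\sim\mathrm{Unif}[0,1]$ and $z_i\sim\mathcal N(0,P_t)$. Run context $x_i$ at $c_i=\theta+\tau_iRp_t$ and at $y_i=c_i+az_i$.
2. Set
$$
g_t=\frac1{Ma}\sum_{i=1}^M\bigl[J(y_i;x_i)-J(c_i;x_i)\bigr]z_i,\qquad p_{t+1}=\Pi\bigl(p_t-\tfrac\gamma4g_t\bigr).
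$$
3. Choose one event from the runs at $y_1,\dots,y_M$ by (1), and let $u_t$ be its margin gradient. Let $h_t$ be the path gradient of the run at $y_1$. Set $U_{t+1}=U_t+\operatorname{span}\{u_t,h_t\}$.

The epoch returns $\theta+Rp_t$ for a uniformly random $t\in\{1,\dots,n\}$.

MarginSpan runs $K$ successive epochs from $0$ and outputs the starting point $\widehat\theta$ of a uniformly random epoch.

**Theorem 3 (Dimension-free training).** *Under (A1)–(A4), MarginSpan satisfies $\mathbb E\chi_\delta(\widehat\theta)\le\epsilon$. It uses*

$$
O\!\left(\Bigl(1+\frac\Gamma{\delta\epsilon}\Bigr)\frac1{\epsilon^6}\Bigl(1+\frac B\delta+BH\Bigr)\right)
$$

*forward runs of the unmodified simulator and $O\bigl((1+\Gamma/(\delta\epsilon))\epsilon^{-2}\bigr)$ backward passes. The implied constants are absolute.*

Neither $d$ nor $N$ appears, and $\rho$ enters only through the normalization of $D\rho$. Thus many small jumps cost no more than a few large ones. The number of backward passes has the same order as for continuous losses.

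The proof does not require $U_t$ to stabilize. New margin gradients may keep appearing, but their new components are mutually orthogonal, so few of them can matter for any fixed descent direction.

Rectifiers and flux limiters can violate (A4). A second algorithm covers that case.

**Theorem 4 (No curvature bound).** *Under (A1)–(A3) with $D=B$, there is an algorithm with $\mathbb E\chi_\delta(\widehat\theta)\le\epsilon$ that uses*

$$
O\!\left(\Bigl(1+\frac\Gamma{\delta\epsilon}\Bigr)\frac1{\epsilon^2}\Bigl(1+\frac{B\sqrt d}{\delta\epsilon^2}\Bigr)\right)
$$

*runs and backward passes.*

Appendix A proves the results of this section.

## 4 Lower Bounds

### 4.1 Oracle Setup

A *call* does one of two things. It may draw and reveal a context. Or it may name a drawn context and any $\theta\in\mathbb R^d$, and receive the germs at $\theta$ of all margins and losses for all histories. In particular, it receives their derivatives of every order.

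Algorithms may be randomized, reuse contexts and output any point. This oracle covers flip branches, threshold noise and both algorithms above. As usual, it does not expose the source code or internal variables of the simulator.

### 4.2 Main Results

**Theorem 5 (Lower bound).** *There are absolute constants $c_0,C_0,\epsilon_0>0$ with the following property. Put $\Lambda=\log(2Bd/\delta)$, and suppose that $B\ge\delta$, $H\delta\ge C_0$ and $d\ge C_0\Lambda$. Every algorithm that makes at most*

$$
c_0\,\frac B\delta\,\min\Bigl\{H\delta,\sqrt{d/\Lambda}\Bigr\}
$$

*calls has $\mathbb E\chi_\delta(\widehat\theta)>\epsilon_0$ on some simulator satisfying (A1)–(A4) with $D=B$ and $\Gamma=\delta$. This simulator has one switch, and its objective is convex with $(1/\delta)$-Lipschitz gradient.*

Fix $\epsilon\le\epsilon_0$ and $\Gamma/\delta\ge1$, and take $D=B$. In the range of Theorem 5, Theorems 3–5 show that the optimal number of calls is

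$$
\frac B\delta\,\min\{H\delta,\sqrt d\},
$$

up to constants and a factor $\sqrt\Lambda$. When $H\delta\le\sqrt{d/\Lambda}$, MarginSpan is optimal up to a constant.

### 4.3 Ablation and Mechanism Analysis

**Proposition 6 (Both ingredients are needed).** *Let $B=D=\Gamma=\delta$ and $H=1/\delta$. In each of the following settings, every algorithm with at most $d/200-3$ calls has $\mathbb E\chi_\delta(\widehat\theta)>\epsilon_0$ on some one-switch simulator.*

*(a) Assumptions (A1)–(A4) hold, but the oracle returns only the values of the margins in place of their germs.*

*(b) The full oracle is available and (A1), (A2) and (A4) hold, but (A3) is replaced by the promise that $F$ is convex and $1$-Lipschitz with $(1/\delta)$-Lipschitz gradient.*

Appendix B proves Theorem 5 and Proposition 6. Two examples explain why Theorem 3 calls for a new algorithm. In both, $d=1$ and $x\sim\mathrm{Unif}[0,1]$, and (A1)–(A4) hold after rescaling the loss.

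**Single flips can point uphill.** Take three switches with the same margin $\theta-x$. Let the loss be $0,-1,2,1$ when $0,1,2,3$ of them are on. Then $F(\theta)=\theta$ on $[0,1]$, but every flip loss difference on the hard history equals $-1$. The expected gradient estimate of EventFlip-Hard is therefore negative on $[0,1]$ at every width. This is compatible with the consistency result of Gao et al., which excludes ties.

**Threshold noise can create minima.** Take two switches with margins $\theta-x$ and $(\theta-x)/2$, and the loss $\beta_1-\beta_2+\frac1{10}\sin\theta$. Then $F(\theta)=\frac1{10}\sin\theta$. Let $F_\sigma$ be the objective with $\mathcal N(0,\sigma^2)$ threshold noise, as in EventFlip-Rand, and let $\Phi$ be the standard normal distribution function. Direct integration gives

$$
\lim_{\sigma\to0}F_\sigma'(\lambda\sigma)=\tfrac1{10}+\Phi(\lambda)-\Phi(\lambda/2).
$$

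This is negative at $\lambda=-1$ and positive at $\lambda=0$. For every small $\sigma$, the function $F_\sigma$ thus has a local minimum in $(-\sigma,0)$, where $F'$ is close to $1/10$.

## 5 Discussion and Conclusion

Hard switches are compatible with dimension-free training of the true expected loss. What makes this possible is access to the gradients of near-threshold margins. Their usefulness is governed by the curvature between switches, and the cost saturates near $\sqrt d$ as that curvature grows.

Several questions remain. Our bounds match at fixed $\epsilon$ and $\Gamma/\delta$, and we do not claim that the powers of $\epsilon$ are optimal. The guarantees use fresh contexts and global constants, which may grow with the simulation horizon. We have not tested MarginSpan empirically, and we do not settle convergence of unmodified EventFlip-Hard on simulators without ties.

## Appendix A. Theory and algorithm

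### A.1 Cascades and sampled margins

**Proof of Proposition 1.** Let $V_e$ be the loss at $\theta'$ when the first $e$ switches are forced to $\beta_1,\dots,\beta_e$ and the others follow the hard rule. Then $V_0=J(\theta';x)$ and $V_N=L(\theta',\beta;x)$.

If $\mathbf 1[m_e(\theta',\beta_{<e};x)\ge0]=\beta_e$, then $V_e=V_{e-1}$. Otherwise, one of the two margins in the definition of $C$ is negative and the other is nonnegative, so $C$ counts $e$. In that case $|V_e-V_{e-1}|=|\Delta_e(\theta',\beta_{<e};x)|\le D$. Summing gives the bound $DC$, and (A2) gives the bound $B$.

By (A1), every counted event has $|m_e^h(\theta;x)|\le\|\theta'-\theta\|$. Hence (A3) gives $|F(\theta')-F(\theta)|\le(G+D\rho)\|\theta'-\theta\|$. ∎

**Proof of Proposition 2.** For run $i$, write $m_{ie}$ for the hard margins and $u_{ie}$ for their gradients. Put

$$
W_i=D\sum_ek_\sigma(m_{ie}),\qquad Q_i=D\sum_ek_\sigma(m_{ie})(u_{ie}\cdot w)^2.
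$$

Since $k_\sigma(m)=\int_{|m|}^\infty(-k_\sigma'(r))\,dr$, assumption (A3) gives

$$
\mathbb EW_i\le D\rho\int_0^\infty r\,(-k_\sigma'(r))\,dr=\frac\pi2D\rho\sigma\le2\sigma.\tag{A.1}
$$

Apply Proposition 1 to $y_1$ and $y_1+sw$. By (A4) and $Hs^2\le\sigma$, every counted event satisfies $|m_{1e}|\le s|u_{1e}\cdot w|+\sigma/2$. For such an event,

$$
\sigma^2+m_{1e}^2\le2\sigma^2\bigl(1+\gamma^{-2}(u_{1e}\cdot w)^2\bigr).
$$

Dividing by the left side and summing gives $DC\le2W_1+2\gamma^{-2}Q_1$. When $W_1>B$, we instead use $\min\{B,DC\}\le2W_1$. With the history fixed, the loss changes by at most $s|h\cdot w|+\sigma/2$. Therefore

$$
|J(y_1+sw;x_1)-J(y_1;x_1)|\le s|h\cdot w|+\frac\sigma2+2W_1+\frac2{\gamma^2}Q_1\mathbf 1[W_1\le B].\tag{A.2}
$$

The sum $\sum_{i\ge2}W_i$ is independent of $(W_1,Q_1)$. The sampling rule, Jensen's inequality and (A.1) give

$$
\mathbb E(u\cdot w)^2=M\,\mathbb E\frac{Q_1}{\sum_iW_i}\ge\frac{M\,\mathbb E\bigl[Q_1\mathbf 1[W_1\le B]\bigr]}{B+2M\sigma}\ge\frac{\mathbb E\bigl[Q_1\mathbf 1[W_1\le B]\bigr]}{3\sigma}.
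$$

Taking expectations in (A.2) and dividing by $s=\sigma/\gamma$ proves (2). ∎

### A.2 The outer loop

Condition on the starting point $\theta$ of an epoch, and write $\chi=\chi_\delta(\theta)\le1$. Let $g^*$ be the minimum-norm point of the compact convex set that defines $\chi$. Put $v=-g^*/\chi$, or $v=0$ if $\chi=0$. Every $g$ in that set satisfies $g\cdot v\le-\chi$.

Lebourg's mean value theorem states that $F(y')-F(y)=g\cdot(y'-y)$ for some Clarke subgradient $g$ at a point of the segment $[y,y']$ (Clarke, 1990, Theorem 2.3.7). Hence, for $s>0$,

$$
F(y+sv)-F(y)\le-s\chi\quad\text{whenever }\|y-\theta\|+s\le\delta.\tag{A.3}
$$

The vector $v$ is fixed throughout the epoch and appears only in the analysis. Let $\bar g_t$ be the mean of $g_t$ given all earlier steps.

**Lemma A.1.** *Run the outer loop and the update of $p_t$ with any vectors $g_t$. Suppose that every epoch satisfies*

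*(i) $\mathbb E\|g_t\|^2\le17$ for each $t$;*

*(ii) $F(\theta+Rp_t)-F(\theta)\le R(\bar g_t\cdot p_t+6\gamma)$ for each $t$;*

*(iii) $\frac1n\sum_t\mathbb E[\bar g_t\cdot v]\le-\chi+14\gamma$.*

*Then $\mathbb E\chi_\delta(\widehat\theta)\le\epsilon$.*

**Proof.** Projection onto the unit ball does not increase the distance to $v$, so

$$
\|p_{t+1}-v\|^2\le\|p_t-v\|^2-\frac\gamma2\,g_t\cdot(p_t-v)+\frac{\gamma^2}{16}\|g_t\|^2.
$$

The vector $p_t$ is determined before step $t$. Summing and using (i) gives

$$
\frac1n\sum_t\mathbb E[\bar g_t\cdot(p_t-v)]\le\frac2{\gamma n}+\frac{17\gamma}8\le5\gamma.
$$

By (ii) and (iii), the returned point $\theta^+$ satisfies $\mathbb EF(\theta^+)\le F(\theta)-R(\chi-25\gamma)$. Summing over the epochs yields

$$
\mathbb E\chi_\delta(\widehat\theta)\le25\gamma+\frac\Gamma{RK}\le\frac{25\epsilon}{64}+\frac\epsilon2\le\epsilon.\qquad∎
$$

### A.3 Proof of Theorem 3

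We verify (i)–(iii). Condition on the steps before $t$. Let $(x,\tau,z)$ be one draw of step $t$, with $c=\theta+\tau Rp_t$ and $y=c+az$. By induction, $p_t$ and $g_t$ lie in $U_t$. Since $\dim U_t\le2n-2$,

$$
\mathbb E\|z\|^4\le4n^2,\qquad\mathbb E\|az\|^2\le2\gamma^2\ell^2.\tag{A.4}
$$

Define $\Psi(b)=\mathbb EF(y+b)$ for $b\in\mathbb R^d$. For $q\in U_t$, Gaussian integration by parts gives the directional derivative $\partial_q\Psi(b)=a^{-1}\mathbb E[F(y+b)\,z\cdot q]$. Since $\mathbb E[F(c)z]=0$ and $F$ is $1$-Lipschitz,

$$
\partial_q\Psi(0)=\bar g_t\cdot q,\qquad|\partial_q\Psi(b)-\partial_q\Psi(0)|\le\frac{\|b\|\,\|q\|}a.\tag{A.5}
$$

Also $\|\bar g_t\|\le1$, because $\bar g_t\in U_t$ and $\Psi$ is $1$-Lipschitz.

**Condition (i).** If $U_t=\{0\}$, then $g_t=0$. Otherwise, apply Proposition 1 to $c$ and $y$ to obtain

$$
\bigl(J(y;x)-J(c;x)\bigr)^2\le2a^2\|z\|^2+2BDC.
$$

Every counted event has $|m_e^h(c;x)|\le a|\nabla m_e\cdot z|+\frac12Ha^2\|z\|^2$, with the gradient taken at $c$. Let $Z$ be the coordinate of $z$ along a fixed unit vector of $U_t$. Given $(c,x)$, the pair $(|\nabla m_e\cdot z|,\|z\|)$ has the law of $(\|P_t\nabla m_e\|\,|Z|,\|z\|)$, and $\|P_t\nabla m_e\|\le1$. Apply this to each event, sum over events, and average over $x$ using (A3). This gives

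$$
\mathbb E\bigl[DC\|z\|^2\bigr]\le\mathbb E\Bigl[\bigl(a|Z|+\tfrac12Ha^2\|z\|^2\bigr)\|z\|^2\Bigr]\le2na+2Ha^2n^2\le4na.
$$

Here we used Cauchy–Schwarz, (A.4) and $Han=H\ell\le1$. Each of the $M$ independent terms averaged in $g_t$ therefore has second moment at most

$$
8n^2+\frac{8Bn}a=\frac{8\ell+8B}\sigma\le16M.
$$

Thus $\mathbb E\|g_t\|^2\le\|\bar g_t\|^2+16\le17$.

**Condition (ii).** Since $p_t\in U_t$, integrating the directional derivative over $\tau$ gives

$$
R\,\bar g_t\cdot p_t=\mathbb EF(\theta+Rp_t+az)-\mathbb EF(\theta+az).
$$

Removing $az$ from both terms changes the right side by at most $2\sqrt2\,\gamma\ell\le6\gamma R$.

**Condition (iii).** Put $s=\gamma a=\gamma^3\ell$. Then $s\le\delta/4$, $Hs\le\gamma$ and $\sigma=\gamma s$. By (A.4) and Markov's inequality, $\Pr(\|az\|>\delta/4)\le32\gamma^2$. Use the Lipschitz bound on this event and (A.3) on its complement. As $\chi\le1$ and $\gamma\le1/64$,

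$$
\frac{\Psi(sv)-\Psi(0)}s\le-\chi+64\gamma^2\le-\chi+\gamma.\tag{A.6}
$$

Write $v=q_t+w_t$, where $q_t=P_tv$. For $0\le r\le s$, orthogonality gives $\|sw_t+rq_t\|\le s$. Also $\bar g_t\cdot q_t=\bar g_t\cdot v$. Hence (A.5) gives

$$
\Psi(sv)-\Psi(sw_t)=\int_0^s\partial_{q_t}\Psi(sw_t+rq_t)\,dr\ge s(\bar g_t\cdot v-\gamma).
$$

Combining this with (A.6),

$$
\bar g_t\cdot v\le-\chi+2\gamma+\frac{|\Psi(sw_t)-\Psi(0)|}s.
$$

The vector $w_t$ is determined before step $t$, so Proposition 2 applies conditionally to the last term. Averaging over the earlier steps gives

$$
\mathbb E[\bar g_t\cdot v]\le-\chi+7\gamma+\mathbb E|h_t\cdot w_t|+\frac6\gamma\,\mathbb E(u_t\cdot w_t)^2.\tag{A.7}
$$

Since $u_t\in U_{t+1}$, we have $u_t\cdot w_t=u_t\cdot(P_{t+1}-P_t)v$. The subspaces are nested and $\|u_t\|\le1$, so on every sample path

$$
\sum_{t=1}^n(u_t\cdot w_t)^2\le\sum_{t=1}^n\|(P_{t+1}-P_t)v\|^2\le\|v\|^2\le1.
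$$

The same holds for $h_t$. Because $n=\gamma^{-2}$, the last two terms of (A.7) have averages over $t$ at most $\gamma$ and $6\gamma$. This proves (iii).

Lemma A.1 now gives the guarantee. The algorithm makes $2KnM$ forward runs and $2Kn$ backward passes, and $B/\ell\le1+B/\delta+BH$. ∎

### A.4 Proof of Theorem 4

Keep $\gamma,n,R,K$, and reset $a=\gamma\delta/\sqrt d$, $\sigma=\gamma a$ and $M=\lceil B/\sigma\rceil$. Suppress $x$, write $L_\beta=L(\cdot,\beta)$, and let $L_{\mathbf 0}$ be the loss with every switch forced off. Define

$$
\mu=\min_e|m_e^h|,\qquad\omega=\min\{1,\mu/\sigma\},\qquad\widetilde J=L_{\mathbf 0}+\omega\,(J-L_{\mathbf 0}).
$$

We first show that $\widetilde J$ is Lipschitz. Put

$$
\omega_\beta(\theta)=\min\Bigl\{1,\ \sigma^{-1}\min_e\bigl[(2\beta_e-1)\,m_e(\theta,\beta_{<e})\bigr]_+\Bigr\}.
$$

This equals $\omega$ for the hard history. For any other history it vanishes, as the first disagreement with the hard history shows. Thus $\widetilde J=L_{\mathbf 0}+\sum_\beta\omega_\beta(L_\beta-L_{\mathbf 0})$, and each summand is a product of bounded Lipschitz functions.

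In Algorithm 1, draw $z_i\sim\mathcal N(0,I_d)$, omit step 3, and use $g_t=M^{-1}\sum_i\nabla\widetilde J(y_i;x_i)$. By (A3), $\mu>0$ almost surely at the sampled pairs, so the history is locally constant there. By Rademacher's theorem, all the following gradients exist almost surely, and

$$
\nabla\widetilde J=(1-\omega)\nabla L_{\mathbf 0}+\omega\nabla L_{\beta^h}+(J-L_{\mathbf 0})\nabla\omega.
$$

Here $\nabla\omega$ is zero or $\pm\sigma^{-1}$ times the gradient of a margin closest to zero. Each sample therefore costs two runs and at most three backward passes.

We have $\|\nabla\widetilde J\|\le1+(B/\sigma)\mathbf 1[\mu\le\sigma]$. Since $\Pr(\mu\le\sigma)\le\rho\sigma$ and $B\rho\le1$,

$$
\mathbb E\|\nabla\widetilde J\|^2\le2+2B/\sigma\le4M,\qquad\sup_\theta|\mathbb E_x\widetilde J(\theta;x)-F(\theta)|\le\sigma.
$$

Condition on the earlier steps and let $A_t=\mathbb E\nabla F(y)$. Gaussian integration by parts gives $\bar g_t-A_t=a^{-1}\mathbb E[(\widetilde J(y;x)-F(y))z]$. Testing against unit vectors shows that $\|\bar g_t-A_t\|\le\sigma/a=\gamma$.

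Condition (i) follows from $\mathbb E\|g_t\|^2\le(1+\gamma)^2+4$. For (ii), integrate along the segment as before and use $2\mathbb E\|az\|\le4\gamma R$. This gives

$$
F(\theta+Rp_t)-F(\theta)\le R(A_t\cdot p_t+4\gamma)\le R(\bar g_t\cdot p_t+5\gamma).
$$

For (iii), $\Pr(\|az\|>\delta/2)\le4\gamma^2$. Outside this event, $\nabla F(y)\cdot v\le-\chi$ almost surely. Hence $\bar g_t\cdot v\le-\chi+8\gamma^2+\gamma$. Lemma A.1 applies, and the cost is $O(KnM)$. ∎

## Appendix B. Hard instances

### B.1 A convex objective with a hidden direction

Multiplying parameters, margins and losses by $\lambda>0$ multiplies $\delta,B,D,\Gamma$ by $\lambda$ and divides $H,\rho$ by $\lambda$. It preserves $G$ and the stationarity measure. We may therefore take $\delta=1/50$.

For a unit vector $v_*$, define

$$
r=\sqrt{1+\|\theta\|^2},\qquad\varphi=\theta/r,\qquad\alpha=v_*\cdot\varphi,\qquad f=3r-\alpha.
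$$

**Lemma B.1.** *We have $\|\nabla\alpha\|\le1$, $\|\nabla^2\alpha\|\le3$ and $0\preceq\nabla^2f\preceq6I$. If $|\alpha(\theta)|\le1/10$, every convex combination of gradients of $f$ within distance $1/50$ of $\theta$ has norm at least $0.13$.*

**Proof.** Put $S=I-\varphi\varphi^{\mathsf T}$, so that $r^{-2}I\preceq S\preceq I$. Differentiation gives $\nabla r=\varphi$, $\nabla^2r=S/r$, $\nabla\alpha=Sv_*/r$, and

$$
b^{\mathsf T}\nabla^2\alpha\,b=-r^{-2}\bigl[2(\varphi\cdot b)(v_*\cdot Sb)+\alpha\,b^{\mathsf T}Sb\bigr].
$$

We have $\|b\|^2\le r^2b^{\mathsf T}Sb$ and $\|Sb\|^2\le b^{\mathsf T}Sb$. The displayed quantity is thus at most $3b^{\mathsf T}Sb/r$ in absolute value, which proves the first three claims. Next,

$$
\nabla f\cdot(\varphi-v_*)=3(1-r^{-2})+r^{-1}-3\alpha-\alpha r^{-3}-\alpha^2r^{-1}\ge1-5|\alpha|.
$$

Since $\|\varphi-v_*\|\le2$, we get $\|\nabla f(\theta)\|\ge1/4$ when $|\alpha|\le1/10$. Gradients within distance $1/50$ differ from $\nabla f(\theta)$ by at most $0.12$. ∎

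Below, $v_*$ is uniform on the sphere. We use the spherical cap bound (Ball, 1997, Lemma 2.2): for fixed $\|b\|\le1$ and $\eta>0$,

$$
\Pr(|v_*\cdot b|\ge\eta)\le2e^{-d\eta^2/2}.\tag{B.1}
$$

### B.2 Proof of Theorem 5

**The simulator.** Fix a smooth function $\psi$ that vanishes on $[-1,1]$, equals the identity outside $(-2,2)$, and satisfies $|\psi(s)|\le|s|$. Put

$$
C_1=\max\{1,\|\psi'\|_\infty,\|\psi''\|_\infty\},\qquad c_1=\frac1{100C_1},\qquad p_0=\frac{2c_1}B\le1,\qquad\epsilon_0=\frac{c_1}{16}.
$$

There is one switch, and the loss is $L(\theta,\beta)=3c_1r-B\beta$. With probability $1-p_0$, the context is *idle* and the margin is the constant $-1/p_0$. Otherwise $x\sim\mathrm{Unif}[-1,1]$ and, for a width $\eta\le1/10$ chosen below,

$$
C_1m(\theta;x)=\begin{cases}\alpha-x,&|x|\le4\eta,\\ \eta\,\psi(\alpha/\eta)-x,&|x|>4\eta.\end{cases}
$$

We claim that $m$ has the sign of $\alpha-x$, and that $C_1|m|\ge|\alpha-x|/3$. Only the case $|x|>4\eta$, $|\alpha|<2\eta$ needs checking. There, both $\alpha$ and $\eta\psi(\alpha/\eta)$ have absolute value below $|x|/2$, which gives both claims.

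The switch is therefore on with probability $p_0(1+\alpha)/2$, so

$$
F=c_1(f-1).
$$

This is convex with $6c_1$-Lipschitz gradient, and $F(0)-\inf F\le c_1\le\delta$. Assumptions (A1) and (A2) hold with $G=3c_1$ and $D=B$. For (A3),

$$
\Pr(|m|\le s)\le3C_1p_0s+\mathbf 1[s\ge1/p_0]\le4C_1p_0s.
$$

Thus $G+D\rho\le3c_1+8C_1c_1\le1$. By Lemma B.1, the margin has curvature at most $1/\eta+3\le2/\eta$. The loss has curvature at most $3c_1$. Hence (A4) holds if $\eta\ge2/H$.

**The coupling.** Take

$$
\eta=\max\{2/H,\ C_2\sqrt{\Lambda/d}\},
$$

where $C_2$ is a large absolute constant. Choosing $C_0$ large after $C_2$ ensures that $\eta\le1/10$. Consider an algorithm that makes $T\le1/(16\eta p_0)$ calls.

Run it against a reference oracle in which every non-idle margin is the constant $-x/C_1$. Its queries and output are then independent of $v_*$. Using the same contexts and internal randomness, also run it against the true oracle. The two executions coincide if no drawn non-idle context has $|x|\le4\eta$ and every reference query has $|\alpha|<\eta$.

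By (B.1), they coincide and the output has $|\alpha|<\eta$, except with probability at most

$$
4\eta p_0T+2(T+1)e^{-d\eta^2/2}.
$$

The first term is at most $1/4$. Since $\eta\ge d^{-1/2}$ and $B\ge1/50$, we have $T+1\le C_3Bd$ for an absolute constant $C_3$ that does not depend on $C_2$. Also $e^{-d\eta^2/2}\le(100Bd)^{-C_2^2/2}$ and $100Bd\ge2$. The second term is therefore at most $1/4$ for large $C_2$.

So $|\alpha(\widehat\theta)|\le1/10$ with probability at least $1/2$. Lemma B.1 gives $\mathbb E\chi_\delta(\widehat\theta)\ge0.065c_1>\epsilon_0$ on average over $v_*$, and hence for some $v_*$. Finally, $1/(16\eta p_0)=B/(32c_1\eta)$ has the order stated in the theorem. ∎

### B.3 Proof of Proposition 6

Keep the loss and contexts of Appendix B.2, with $B=\delta=1/50$. We change only the non-idle margins and preserve their signs, so $F$ is unchanged. By Lemma B.1, it suffices to show that $\Pr(|\alpha(\widehat\theta)|>1/10)\le1/2$ after $T\le d/200-3$ calls.

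**(a)** Take $m=(\alpha-x)/C_1$. It has curvature at most $3$ and satisfies the same bounds in (A1)–(A3). A query reveals only the linear measurement $v_*\cdot\varphi(\theta)$, and the standard argument for such measurements applies.

Count the output as one more query, and condition on the contexts and internal randomness. Orthonormalize the queried vectors successively, adding an arbitrary new direction whenever a query lies in the previous span. This gives $b_1,\dots,b_{T+1}$. Given the earlier measurements $v_*\cdot b_i$, the remaining component of $v_*$ is rotation invariant in the orthogonal complement. Hence $(v_*\cdot b_j)_{j\le T+1}$ has the law of $T+1$ fixed coordinates of $v_*$. It follows that $\mathbb E\alpha(\widehat\theta)^2\le(T+1)/d\le1/200$, and Markov's inequality finishes the proof.

**(b)** Fix a smooth function $\zeta$ that has the sign of its argument and equals $\pm1$ outside $(-1,1)$. Take $m=\eta^3\zeta((\alpha-x)/\eta)$. For small $\eta$, this margin satisfies (A1) and (A4).

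Condition on the contexts and internal randomness. Unless $|\alpha-x|\le\eta$, a query has at most two possible answers. These answers generate a tree, independent of $v_*$, with fewer than $2^T$ queries and at most $2^T$ outputs.

Suppose that $|x|\ge2\sqrt\eta$. A fixed query can satisfy $|\alpha-x|\le\eta$ only if $\|\varphi\|\ge\sqrt\eta$ and $v_*\cdot\varphi/\|\varphi\|$ lies in a given interval of length at most $2\sqrt\eta$. The probability of this tends to zero with $\eta$, uniformly over queries. The probability that any drawn non-idle context has $|x|<2\sqrt\eta$ also tends to zero. For fixed $d$ and $T$, the execution therefore follows the tree with probability $1-o(1)$ as $\eta\to0$.

Applying (B.1) to each output of the tree gives

$$
\Pr\bigl(|\alpha(\widehat\theta)|>1/10\bigr)\le2^{T+1}e^{-d/200}+o(1)\le\tfrac14+o(1).
$$

This is at most $1/2$ for sufficiently small $\eta$. ∎
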